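# A Short Proof of Solodov's Theorem on Perturbed Feasible Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Solodov's convergence theorem for feasible descent methods with nonvanishing perturbations. The hypotheses are the original ones: the feasible set is closed and convex, the objective is bounded below and has a Lipschitz gradient, and the method satisfies relative error and stepsize conditions. All three assertions of the theorem follow, with explicit constants, from one inequality that compares the new iterate with an arbitrary feasible point. We also show that the constants are best possible up to absolute factors for gradient projection, and that the proof accommodates an additional finite, convex, lower semicontinuous term in the objective.

**Key Words.** Feasible descent methods, nonvanishing perturbations, approximate stationarity, minimum principle.

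## 1. Introduction

Let $X\subset\Re^n$ be a nonempty closed convex set, and let $f:\Re^n\to\Re$ be differentiable. Our subject is the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $f\in C^1_L(X)$ for some $L>0$, meaning that

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \forall x,y\in X. \tag{2}$$

Convexity of $f(\cdot)$ is not assumed.

Write $[\cdot]^+$ for the orthogonal projection onto $X$. Solodov (Ref. 1) studied the iteration

$$x^{i+1}=[x^i-\eta_i\nabla f(x^i)+e(x^i,\eta_i)+\delta(x^i,\eta_i)]^+, \tag{3}$$

a perturbed form of the feasible descent scheme of Luo and Tseng (Ref. 2). Here, $\eta_i>0$ is the stepsize, $e(\cdot,\cdot)$ specifies the method, and $\delta(\cdot,\cdot)$ is an error that may persist in the limit. Approximate stationarity is measured by the residual

$$r(x):=x-[x-\nabla f(x)]^+$$

and, for a nonnegative function $\epsilon(\cdot)$, by the set

$$S(\epsilon(\cdot)):=\{x\in X\mid \|r(x)\|\le\epsilon(x)\}. \tag{4}$$

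The main result of Ref. 1 assumes that $f(\cdot)$ is bounded below on $X$ and that conditions (5)–(7) below hold. It bounds the residual at an accumulation point $\bar x$ in terms of the perturbation level at $\bar x$ and the gap between $f(\bar x)$ and $\liminf_i f(x^i)$. In particular, every bounded sequence of iterates has an accumulation point whose residual is at most a constant multiple of the perturbation level.

The proof in Ref. 1, which builds on work of Zavriev (Ref. 3), has three stages:

1. The step length is bounded from above and below in terms of the residual, using nonexpansiveness of the projection and a lemma of Gafni and Bertsekas (Ref. 4).
2. These bounds produce an auxiliary lower semicontinuous function, whose level sets are computed and compared with the sets (4).
3. Two separate arguments by contradiction place accumulation points in those level sets.

Sra's extension to proximal splitting (Ref. 5) follows the same plan and appeals to Ref. 1 for the limiting argument. We know of no other proof of the full statement.

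The proof below needs none of these stages. We compare $x^{i+1}$ with a fixed feasible point $z$, pass to the limit, and only then choose $z$. The residual is never evaluated at an iterate, so it does not have to be related to the step length, and even its continuity is not used.

Comparison with a free feasible point is a standard device for gradient methods; see Beck and Teboulle (Ref. 6) and Nesterov (Ref. 7). The closest uses known to us take that point to be a solution of a convex problem. Ghadimi, Lan, and Zhang do so with noisy gradients (Ref. 8, proof of Theorem 2(b)). Necoara, Nesterov, and Glineur do so for feasible descent methods with $\delta=0$ (Ref. 9, Section 5.3). Our choice of $z$, a short step along the negative residual, is in the spirit of the Cauchy point of trust-region methods (Ref. 10). The contribution here is the observation that these devices, applied at an accumulation point, give the whole of Solodov's theorem.

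Section 2 contains the complete proof. Section 3 treats gradient projection and proximal splitting, and Section 4 concludes.

As for notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. We abbreviate $e^i:=e(x^i,\eta_i)$ and $\delta^i:=\delta(x^i,\eta_i)$.

## 2. Convergence Analysis by Comparison with a Feasible Point

We need two textbook facts, and we include their proofs.

**Lemma 2.1.** If $f\in C^1_L(X)$ and $x,y\in X$, then

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le (L/2)\|y-x\|^2.$$

**Proof.** The left-hand side equals $\int_0^1\langle\nabla f(x+\tau(y-x))-\nabla f(x),\,y-x\rangle\,d\tau$. By (2), the integrand is at most $L\tau\|y-x\|^2$. □

**Lemma 2.2.** If $u\in\Re^n$, $p=[u]^+$, and $z\in X$, then $\langle u-p,z-p\rangle\le0$.

**Proof.** On $[0,1]$, the function $\tau\mapsto\|p+\tau(z-p)-u\|^2$ is smallest at $\tau=0$, so its derivative there is nonnegative. □

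The model algorithm is that of Ref. 1.

**Algorithm 2.1.** Choose $x^0\in X$ and generate $\{x^i\}$ by (3), subject to

$$\|e^i\|\le c_1\|x^i-x^{i+1}\|,\qquad 0\le c_1<1, \tag{5}$$

$$\langle e^i,x^i-x^{i+1}\rangle\ge-c_2\|x^i-x^{i+1}\|^2,\qquad 0\le c_2<1, \tag{6}$$

$$c_3\le\liminf_i\eta_i,\qquad \limsup_i\eta_i\le\min\{1,\,2(1-c_2)/L-c_3\}, \tag{7}$$

where $0<c_3<(1-c_2)/L$.

As in Refs. 1 and 11, the asymptotic level of perturbations at $x\in X$ is

$$\epsilon(x):=\limsup_{\substack{y^k(\in X)\to x\\ k\to\infty}}\|\delta(y^k,\eta_k)\|,$$

the upper limit being taken over all sequences in $X$ that converge to $x$. It is finite when the perturbations are uniformly bounded. We use only the following consequence of the definition:

$$x^{i_m}\to\bar x\quad\Longrightarrow\quad\limsup_{m\to\infty}\|\delta^{i_m}\|\le\epsilon(\bar x). \tag{8}$$

To see this, take $y^k=x^k$ for $k$ in the subsequence and $y^k=\bar x$ otherwise.

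The plan is as follows. Completing one square gives the one-step bound (11). Its limit is an approximate minimum principle (12), and one substitution turns (12) into a bound on the residual.

The next statement is Theorem 2.1 of Ref. 1, with the constants made explicit.

**Theorem 2.1.** Let $f\in C^1_L(X)$ be bounded below on $X$, and let $\{x^i\}$ be generated by Algorithm 2.1. Put $\ell:=\liminf_i f(x^i)$ and

$$\lambda:=c_3(1-c_2)/8,\qquad d_1:=1/\lambda,\qquad d_2:=2/\sqrt\lambda. \tag{9}$$

Then:

(i) if $\{x^i\}$ is bounded, it has an accumulation point in $S(d_1\epsilon(\cdot))$;

(ii) if $t\ge0$ and a subsequence $\{x^{i_m}\}$ satisfies $\limsup_m f(x^{i_m})\le\ell+t$, then all its accumulation points lie in $S(d_1\epsilon(\cdot)+d_2t^{1/2})$;

(iii) if $\{f(x^i)\}$ converges, then all accumulation points of $\{x^i\}$ lie in $S(d_1\epsilon(\cdot))$.

**Proof.** The concave function $\eta\mapsto\eta(1-c_2-L\eta/2)$ takes the value $c_3(1-c_2-Lc_3/2)>4\lambda$ at both $c_3$ and $2(1-c_2)/L-c_3$. It therefore exceeds $4\lambda$ on an open interval containing these two points. By (7), that interval contains $\eta_i$ for all large $i$.

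Fix such an $i$ and any $z\in X$. Drop the index from $\eta_i,e^i,\delta^i$, and set

$$g:=\nabla f(x^i),\qquad s:=x^i-x^{i+1},\qquad h:=x^i-z,\qquad a:=1-c_2-L\eta/2.$$

Thus, $\eta a>4\lambda$ and $0<a\le1$. Since $z-x^{i+1}=s-h$, Lemma 2.2 applied to (3) gives

$$\begin{aligned}\eta\langle g,s-h\rangle&\ge\langle s+e+\delta,\,s-h\rangle\\ &\ge(1-c_2)\|s\|^2-2\|s\|\|h\|-\|\delta\|(\|s\|+\|h\|),\end{aligned} \tag{10}$$

where the second line uses (6) and the bound $\|s+e\|\le2\|s\|$ from (5). By Lemma 2.1 and (10),

$$\begin{aligned}\eta\,[f(x^i)-f(x^{i+1})-\langle g,h\rangle]&\ge a\|s\|^2-(2\|h\|+\|\delta\|)\|s\|-\|h\|\|\delta\|\\ &\ge-(\|h\|+\|\delta\|/2)^2/a-\|h\|\|\delta\|\\ &\ge-(\|h\|+\|\delta\|)^2/a.\end{aligned}$$

Here, the second inequality completes the square in $\|s\|$, and the third uses $a\le1$. Dividing by $\eta$, we obtain, for all large $i$ and all $z\in X$,

$$f(x^{i+1})\le f(x^i)-\langle\nabla f(x^i),x^i-z\rangle+\frac{(\|x^i-z\|+\|\delta^i\|)^2}{4\lambda}. \tag{11}$$

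Now let $t\ge0$, and let $\bar x$ be an accumulation point of $\{x^i\}$ with $f(\bar x)\le\ell+t$. Then $\bar x\in X$ and $\ell$ is finite. We claim that $\bar x\in S(d_1\epsilon(\cdot)+d_2t^{1/2})$. We may assume that $\epsilon(\bar x)<\infty$, since the claim is trivial otherwise.

Keep $z$ fixed and take upper limits in (11) along a subsequence converging to $\bar x$. The upper limit of the left-hand side is at least $\ell\ge f(\bar x)-t$. Hence, by (8),

$$\langle\nabla f(\bar x),\bar x-z\rangle\le t+\frac{(\|\bar x-z\|+\epsilon(\bar x))^2}{4\lambda},\qquad\forall z\in X. \tag{12}$$

Write $r:=r(\bar x)$. Lemma 2.2 with $u=\bar x-\nabla f(\bar x)$ and $z=\bar x$ gives $\|r\|^2\le\langle\nabla f(\bar x),r\rangle$. Both $\bar x$ and $\bar x-r$ belong to $X$, and $0<\lambda<c_3\le1$ by (7). We may therefore take $z=\bar x-\lambda r$ in (12). Multiplying by $4\lambda$ yields

$$(2\lambda\|r\|)^2\le4\lambda t+(\lambda\|r\|+\epsilon(\bar x))^2.$$

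Thus, $2\lambda\|r\|\le2\sqrt{\lambda t}+\lambda\|r\|+\epsilon(\bar x)$, which is the claim:

$$\|r(\bar x)\|\le d_1\epsilon(\bar x)+d_2t^{1/2}. \tag{13}$$

Every accumulation point of the subsequence in (ii) satisfies $f(\bar x)\le\ell+t$, so (13) proves (ii). For (i), apply (ii) with $t=0$ to a subsequence along which $f(x^i)\to\ell$; by boundedness, this subsequence has an accumulation point. For (iii), apply (ii) with $t=0$ to the whole sequence. □

**Remark 2.1.** Two delicate points of the original argument do not arise here. The proof in Ref. 1 squares its lower bound on the step length, although that bound can be negative. It also uses $\|\delta^i\|\le\epsilon(x^i)$ at finite $i$, which the asymptotic definition of $\epsilon(\cdot)$ does not by itself guarantee. Above, the step length is eliminated by completing the square, and $\epsilon(\cdot)$ enters only through (8).

## 3. Applications

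Theorem 2.1 has the original hypotheses, so it applies wherever the theorem of Ref. 1 does. We add two short illustrations, neither of which is needed for Section 2.

**3.1. Gradient Projection Algorithm.** Here $e^i=0$, and we take $c_1=c_2=0$. Then (9) reads

$$d_1=8/c_3,\qquad d_2=\sqrt{32/c_3}.$$

These values cannot be improved by more than absolute factors. To see this, let $X=\Re$, $f(x)=Lx^2/2$, $x^0=1$, and $\eta_i=c_3$, where $c_3\le1$ and $\theta:=1-Lc_3\in(0,1)$. Then $r(x)=Lx$, and (3) becomes

$$x^{i+1}=\theta x^i+\delta^i.$$

First, let $\delta\equiv Lc_3$. Then $x^i=1$ for all $i$, and $\epsilon(1)=Lc_3$. Assertion (i) therefore forces $d_1\ge1/c_3$.

Next, let $\delta(x,\eta)=1-\theta^2$ for $x=\theta$, and $\delta(x,\eta)=0$ otherwise. The iterates alternate between $1$ and $\theta$, with $\epsilon(1)=0$ and

$$f(1)-\ell=L(1-\theta^2)/2\le L^2c_3.$$

Assertion (ii), applied to the even iterates with $t=L^2c_3$, forces $d_2\ge1/\sqrt{c_3}$.

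**3.2. Proximal Splitting Algorithm.** Following Sra (Ref. 5), consider minimizing $\Phi:=f+\psi$ over $X$. We assume that $f\in C^1_L(X)$, that $\psi:X\to\Re$ is convex and lower semicontinuous, and that $\Phi$ is bounded below on $X$. Define

$$P_\eta(u):=\arg\min_{z\in X}\ \{\eta\psi(z)+\|z-u\|^2/2\}.$$

Replace $[\cdot]^+$ by $P_{\eta_i}$ in (3) and by $P_1$ in the definition of $r(\cdot)$, and keep (5)–(7). Then (i)–(iii) hold with the same constants, with the values of $\Phi$ in place of those of $f$. The proof changes as follows.

Let $p=P_\eta(u)$. Comparing $p$ with $p+\tau(z-p)$, using the convexity of $\psi$, and letting $\tau\downarrow0$ gives

$$\langle u-p,z-p\rangle\le\eta[\psi(z)-\psi(p)],\qquad\forall z\in X. \tag{14}$$

With (14) in place of Lemma 2.2, the left-hand side of (10) gains the term $\eta[\psi(z)-\psi(x^{i+1})]$. Hence, (11) holds with $\psi(x^{i+1})$ added on the left and $\psi(z)$ added on the right.

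Put $\ell:=\liminf_i\Phi(x^i)$, and let $\bar x$ be an accumulation point with $\Phi(\bar x)\le\ell+t$ and $\epsilon(\bar x)<\infty$. Passing to the limit shows that $\ell$ is finite and that (12) holds with $\psi(\bar x)-\psi(z)$ added on the left. For $z=\bar x-\lambda r$, this new left-hand side is at least

$$\lambda[\langle\nabla f(\bar x),r\rangle+\psi(\bar x)-\psi(\bar x-r)]\ge\lambda\|r\|^2,$$

by the convexity of $\psi$ and by (14) with $\eta=1$. Thus, (13) follows as before. The deduction of (i)–(iii) from (13) uses only lower semicontinuity of the objective, so it is unchanged.

## 4. Concluding Remarks

Under its original hypotheses, Solodov's theorem reduces to the one-step inequality (11). At an accumulation point with a large residual, (11) would push the next objective values below their own lower limit, and (13) is the quantitative form of this observation. The resulting constants depend only on $c_3(1-c_2)$, and for gradient projection their dependence on $c_3$ has the best possible order. We make no claim that the dependence on $1-c_2$ is optimal.
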